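\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\mathsf{a}}
\newcommand{\unif}{\omega_{\mathrm{unif}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\begin{document}

\title{Transfer of weak observability inequalities and of stabilizability to discretized control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear control system in a Hilbert space, with a quasi-contractive semigroup and an admissible control operator. Discretize it in space by any energy-stable scheme, and in time by the $s$-stage Radau IIA method with step $\tau\to0$ (implicit Euler if $s=1$). Let $e$ measure, in operator norm, the error of the spatial scheme on one stationary problem. We prove that, if $e=o(\tau^{2-1/s})$, every weak observability inequality passes to the discrete systems, with the same cost and an arbitrarily small loss in the time and in the remainder. The discrete systems are then uniformly stabilizable if and only if the continuous one is stabilizable, with the same best decay rate, and in that case the Riccati operators converge. For dissipative systems and schemes, $e=O(\tau^{2-1/s})$ suffices to preserve stabilizability. Both conditions are optimal in this class of schemes. No filtering or artificial viscosity is used, and boundary control of waves on unstructured meshes is covered. For bounded control operators we also prove a semi-discrete version, with numerical viscosity, valid for every $C_0$ semigroup.
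\end{abstract}

\section{Introduction and main results}
This paper is about numerical approximations of the control system
\begin{equation}\label{sys}
\dot y(t)=Ay(t)+Bu(t),\qquad t\geq0,
\end{equation}
whose state and control belong to complex Hilbert spaces $X$ and $U$, and in which $A$ generates a $C_0$ semigroup $(S(t))_{t\geq0}$. For bounded $B$, Tr\'elat, Wang and Xu \cite{TWX} showed that exponential stabilizability amounts to the \emph{weak observability inequality}
\begin{equation}\label{obs}
\|S(T)^*\psi\|\leq C\|B^*S(\cdot)^*\psi\|_{L^2(0,T;U)}+\alpha\|\psi\|\qquad\forall\psi\in X
\end{equation}
for some $T>0$, $C>0$ and $\alpha<1$. They asked how to guarantee that discretizations of a stabilizable system are stabilizable uniformly in the mesh size, and they suggested looking for a uniform discrete version of \eqref{obs}.

Uniform stabilizability is the basic hypothesis in the approximation theory of Riccati equations \cite{Gibson}. It is well understood for analytic semigroups \cite{BK,LT}. For waves, standard conservative schemes lose it because of spurious high-frequency modes \cite{BIW,Zuazua}. The usual remedies, filtering and numerical viscosity, have been justified for particular models and for damped conservative systems (see Remark \ref{rem_lit}). We know of no general result for unstable, non-parabolic systems with boundary control.

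We prove such a result. Apart from energy stability, the only information needed on the spatial scheme is its error $e$ on a \emph{stationary} problem. If time is discretized by the implicit Euler method with a step $\tau\gg e$, then \eqref{obs} passes to the discrete system with asymptotically the same $T$, $C$ and $\alpha$. For dissipative systems, stabilizability is preserved as soon as $\tau\gtrsim e$. For finite elements in a regular situation $e=O(h)$, so any fixed Courant number will do. Similar statements hold for time discretizations of arbitrarily high order.

\subsection{Statement of the main results}
We first fix the framework.

\begin{itemize}
\item Except in Theorem \ref{thm_semi}, we assume that, for some $\beta\geq0$,
\begin{equation}\label{H1}\tag{H1}
\|S(t)\|\leq e^{\beta t}\quad\forall t\geq0,\qquad B\in L(U,X_{-1})\ \text{is admissible}.
\end{equation}
Here $X_{-1}=D(A^*)'$, and admissibility means that $u\mapsto\int_0^TS(T-t)Bu(t)\,dt$ is bounded from $L^2(0,T;U)$ to $X$ (see \cite{TW}).

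\item Let $\Phi$ and $L$ be bounded operators between Hilbert spaces, with the same target space, and let $C,\alpha\geq0$. Then $\|\Phi^*\psi\|\leq C\|L^*\psi\|+\alpha\|\psi\|$ for every $\psi$ if and only if
\begin{equation}\label{dual}
\forall y_0\quad\exists u\quad\text{such that}\quad\|u\|\leq C\|y_0\|,\quad\|\Phi y_0+Lu\|\leq\alpha\|y_0\|.
\end{equation}
This is the duality used in \cite{TWX}. It holds because the two sides of the inequality are the support functions of the weakly compact convex sets $\Phi\overline B_1$ and $CL\overline B_1+\alpha\overline B_1$, where $\overline B_1$ stands for the closed unit balls.

\item With the convention $\inf\emptyset=+\infty$, we set
$$
\omega^*=\inf\Big\{\frac{\ln\alpha}{T}\ \Big|\ \alpha\in(0,1),\ T>0,\ \eqref{obs}\text{ holds for some }C\Big\},
$$
and we call \eqref{sys} \emph{stabilizable} if $\omega^*<0$. For bounded $B$ this is exponential stabilizability by a bounded feedback, and $\omega^*$ is then the best decay rate \cite[Theorem 3]{TWX}. For admissible $B$ we take it as the definition.

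\item A \emph{space discretization} consists of finite-dimensional subspaces $X_N\subset X$, whose orthogonal projections $\Pi_N$ tend strongly to the identity, and of operators $A_N\in L(X_N)$ and $B_N\in L(U,X_N)$. Except in Theorem \ref{thm_semi}, we assume that it is energy-stable:
\begin{equation}\label{H2}\tag{H2}
\Re\langle A_Ny,y\rangle\leq\beta\|y\|^2\qquad\forall y\in X_N.
\end{equation}
Fix a real number $\lambda$ in the resolvent sets of $A$ and of all $A_N$, and write $R=(\lambda-A)^{-1}$, $R_N=(\lambda-A_N)^{-1}$. The \emph{stationary error} is
$$
e_N=\|E_N\|+\|F_N\|^2,\qquad E_N=R_N\Pi_N-\Pi_NR,\qquad F_N=R_NB_N-\Pi_NRB.
$$

\item Fix $s\geq1$. Let $\rk=(a_{ij})$ and $(b_i)$ be the matrix and the weights of the $s$-stage Radau IIA method, which has classical order $2s-1$. With a time step $\tau=\tau_N$, the \emph{discrete system} is
\begin{equation}\label{sysN}
Y^N_{k,i}=y^N_k+\tau\sum_{j=1}^sa_{ij}\big(A_NY^N_{k,j}+B_NV_{k,j}\big)\quad(1\leq i\leq s),\qquad y^N_{k+1}=Y^N_{k,s},
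\end{equation}
with controls $V_k\in U^s$. For $s=1$ it reads $(y^N_{k+1}-y^N_k)/\tau=A_Ny^N_{k+1}+B_NV_k$. Sequences of stage vectors are measured by
$$
|V_k|^2=\sum_ib_i\|V_{k,i}\|^2,\qquad\|V\|_{(n)}^2=\tau\sum_{0\leq k<n}|V_k|^2\qquad(n\leq+\infty).
$$
We write $y^N_n=S_{N,n}y^N_0+L_{N,n}V$, and we take the adjoint of $L_{N,n}$ for this norm. For $s=1$, $\|L_{N,n}^*\psi\|_{(n)}^2=\tau\sum_{k=1}^n\|B_N^*(1-\tau A_N^*)^{-k}\psi\|^2$.

\item The family \eqref{sysN} is \emph{uniformly stabilizable with rate} $\omega<0$ if there are $M>0$ and $K_N\in L(X_N,U^s)$ such that, for all large $N$, the solutions with $V_k=K_Ny^N_k$ satisfy
$$
\|y^N_k\|\leq Me^{\omega k\tau}\|y^N_0\|\quad\forall k\geq0,\qquad\tau\sum_{k\geq0}e^{-2\omega k\tau}|V_k|^2\leq M^2\|y^N_0\|^2.
$$
We denote by $\unif$ the infimum of these rates.
\end{itemize}

The results are governed by the ratio
$$
\rho_N=\frac{e_N}{\tau_N^{\,2-1/s}}.
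$$

\paragraph{Transfer of the observability inequality.}

\begin{theorem}\label{thm_obs}
Assume \eqref{H1} and \eqref{H2}, and suppose that \eqref{obs} holds for some $T>0$, $C>0$ and $\alpha\geq0$. Let $T'>T$. There exist $\tau_0>0$, $c>0$ and a function $\epsilon$ tending to $0$ at $0$ such that, for $\tau\leq\tau_0$ and $n=\lceil T'/\tau\rceil$,
$$
\|S_{N,n}^*\psi\|\leq C\|L_{N,n}^*\psi\|_{(n)}+\Big(\alpha e^{\beta(T'-T)}+\epsilon(\tau)+c\big(\rho_N+\sqrt{\rho_N}\big)\Big)\|\psi\|\qquad\forall\psi\in X_N.
$$
Once $\beta$ and $\lambda$ are fixed, $\tau_0$, $c$ and $\epsilon$ do not depend on the space discretization.
\end{theorem}

\paragraph{Characterization of uniform stabilizability.}

\begin{theorem}\label{thm_stab}
Assume \eqref{H1}, \eqref{H2}, $\tau_N\to0$ and $\sup_N\rho_N<+\infty$.
\begin{itemize}
\item[(i)] We have $\unif\geq\omega^*$.
\item[(ii)] If $\omega^*<\omega<0$, there is $\rho_*>0$, independent of the space discretization in the same sense as above, such that \eqref{sysN} is uniformly stabilizable with rate $\omega$ whenever $\limsup\rho_N\leq\rho_*$. In particular,
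$$
\rho_N\to0\quad\Longrightarrow\quad\unif=\omega^*.
$$
\item[(iii)] If $\beta=0$, then, with no smallness condition on $\rho_N$, the family \eqref{sysN} is uniformly stabilizable if and only if \eqref{sys} is stabilizable.
\end{itemize}
\end{theorem}

\paragraph{Convergence of the Riccati operators.}
Define nonnegative selfadjoint operators $P$ and $P_N$, when the minima are finite, by
$$
\langle Py_0,y_0\rangle=\min_u\int_0^{+\infty}\big(\|y\|^2+\|u\|^2\big)dt,\qquad
\langle P_Ny^N_0,y^N_0\rangle=\min_V\big(\|Y^N\|_{(\infty)}^2+\|V\|_{(\infty)}^2\big).
$$
Given a sequence $V$ of stage vectors, let $\overline V$ be the function equal to $\sum_ib_iV_{k,i}$ on $[k\tau,(k+1)\tau)$.

\begin{theorem}\label{thm_ric}
Under the assumptions of Theorem \ref{thm_stab}, suppose that \eqref{sysN} is uniformly stabilizable, for instance by (ii) or (iii). Then $P_N\Pi_Ny_0\to Py_0$ in $X$ for every $y_0\in X$. The optimal pairs $(\overline{Y^N},\overline V)$ starting from $\Pi_Ny_0$ converge in $L^2(0,+\infty;X\times U)$ to the optimal pair starting from $y_0$.
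\end{theorem}

\paragraph{Semi-discretizations of arbitrary semigroups.}
The next result is in the setting of the question of \cite{TWX}: time is continuous, $B$ is bounded and the semigroup is arbitrary.

\begin{theorem}\label{thm_semi}
Assume that $B\in L(U,X)$, that $B_N=\Pi_NB$, and that $\|S(t)\|$ and $\|e^{tA_N}\|$ are at most $M_0e^{\beta t}$ for all $t\geq0$ and all $N$. Let $\omega^*<\omega<0$. There exist $\varepsilon_0,\rho_*,M>0$, independent of $N$, such that, if $0<\varepsilon\leq\varepsilon_0$ and $\|E_N\|\leq\rho_*\varepsilon$, the viscous scheme
\begin{equation}\label{visc}
\dot y=A_N(y+\varepsilon\dot y)+B_Nu
\end{equation}
has a feedback $u=K_Ny$ with $\|K_N\|\leq M$ for which $\|y(t)\|\leq Me^{\omega t}\|y(0)\|$ for every $t\geq0$.
\end{theorem}

\paragraph{Optimality of the conditions.}

\begin{proposition}\label{prop_sharp}
There exist a skew-adjoint $A$ and a bounded $B$ forming an exactly controllable pair (so that $\omega^*=-\infty$), and a space discretization with $A_N$ skew-adjoint, $B_N=\Pi_NB$ and $e_N\to0$, such that, for every $s$ and every sequence $\tau_N\to0$:
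\begin{itemize}
\item[(a)] if $\limsup\rho_N=+\infty$, then \eqref{sysN} is not uniformly stabilizable;
\item[(b)] if $\limsup\rho_N>0$, then $\unif>-\infty$; moreover, for $\gamma$ large, the discretization $(A_N+\gamma,B_N)$ of the exactly controllable pair $(A+\gamma,B)$ is not uniformly stabilizable.
\end{itemize}
For the same example, \eqref{visc} is not uniformly stabilizable if $\liminf\varepsilon_N/\|E_N\|=0$. Items (a) and (b) also hold for another discretization, for which $E_N=0$.
\end{proposition}

\begin{remark}[Size of the time step]
For fixed $\tau$, letting $e_N\to0$ is a routine perturbation argument. The content of the theorems is the optimal coupling between $\tau$ and $e_N$. At the threshold, $\tau^{2s-1}\asymp e_N^{\,s}$. For finite elements of degree $s$ with $e_N\asymp h$, the formal error in time is then $h^s$, which is the error in space in the energy norm. The condition therefore costs no formal order of accuracy. For $s\geq2$ it does require steps larger than $h$.
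\end{remark}

\begin{remark}[Null controllability]
Take $\alpha=0$ in Theorem \ref{thm_obs}, and let $\tau_N\to0$ and $\rho_N\to0$. If \eqref{sys} is null controllable in time $T$ with cost $C$, then in any time $T'>T$ every discrete state can be reduced by a factor $o(1)$, with cost at most $C$. For parabolic equations, relaxed inequalities of this kind are found in \cite{LabbeTrelat,Boyer}.
\end{remark}

\begin{remark}[Prescribed feedbacks]\label{rem_B0}
The case $B=0$, $B_N=0$ applies to closed-loop generators satisfying \eqref{H1}. If $S(t)$ has growth bound $\omega_0<0$, and $\tau_N,\rho_N\to0$, the discrete solutions decay uniformly at every rate $\omega\in(\omega_0,0)$ and at no rate $\omega<\omega_0$. This holds even when $\omega_0$ is not the spectral abscissa.
\end{remark}

\begin{remark}[Earlier work]\label{rem_lit}
Numerical viscosity restores the uniform decay of damped conservative systems on uniform grids \cite{TZ}, under a spectral gap \cite{RTT}, or when a uniform discrete observability inequality is already known \cite{EZ1}. See the survey \cite{Trelat}, and \cite{Liu} for a recent study of a particular model.

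The closest results are those of Ervedoza \cite{Ervedoza} and Miller \cite{Miller}. For unitary groups, and under a restriction on the unboundedness of the observation operator, they deduce the observability of filtered discrete solutions on general meshes from that of the continuous system. The idea of relying only on stationary error estimates is theirs. A different approach to the control of waves, by stabilized space-time finite elements, is developed in \cite{BFMO}.

Here the system may be unstable and non-normal, $B$ is any admissible operator, and the time, the cost and the best decay rate are preserved.
\end{remark}

\subsection{Two examples}
In both examples $\lambda=\beta=0$ and $X_N=\mathcal V_h\times\mathcal V_h$, where $\mathcal V_h$ is a Galerkin space. We denote by $\pi_h$ the Ritz projection onto $\mathcal V_h$ and by $\pi_h^0$ the $L^2$ projection.

\paragraph{Dirichlet boundary control of waves.}
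Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a convex polygon or polyhedron. Given a point $x_0$, let $\Gamma=\{x\in\partial\Omega\mid(x-x_0)\cdot\nu>0\}$. Consider $z_{tt}=\triangle z$ in $\Omega$, with $z=\chi_\Gamma u$ on $\partial\Omega$. After the usual isometry from $L^2\times H^{-1}$ onto $X=H^1_0\times L^2$, this is a system \eqref{sys} with $U=L^2(\Gamma)$ and
$$
A^*(f,g)=(g,\triangle f),\qquad B^*(f,g)=\partial_\nu f|_\Gamma.
$$
By the multiplier method, $B$ is admissible and \eqref{obs} holds with $\alpha=0$ for $T>2\sup_\Omega|x-x_0|$ (see \cite{Lions,Grisvard}).

Let $\mathcal V_h\subset H^1_0$ be a Lagrange finite element space of fixed degree on a quasi-uniform simplicial mesh. Define $A_N^*$ by replacing $\triangle$ with the Galerkin Laplacian, and $B_N^*$ by the elementwise normal derivative. For $(f,g)\in X_N$, set $w=(1-\pi_h)\triangle^{-1}g$. Then
$$
\|E_N^*(f,g)\|=\|\nabla w\|_{L^2(\Omega)},\qquad\|F_N^*(f,g)\|=\|\partial_\nu w\|_{L^2(\Gamma)}.
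$$
By $H^2$ regularity and the standard interpolation and inverse inequalities, $\|\nabla w\|\leq ch\|g\|$, and the elementwise Hessian of $w$ has $L^2$ norm at most $c\|g\|$. The trace inequality on each boundary element then gives $\|\partial_\nu w\|_{L^2(\Gamma)}\leq c\sqrt h\|g\|$. Hence $e_N\leq ch$, and for the implicit Euler method we obtain:
\begin{itemize}
\item If $\tau/h$ is any positive constant, the scheme is uniformly stabilizable from $\Gamma$, and its Riccati operators converge strongly.
\item If $\tau\to0$ and $\tau/h\to+\infty$, it is uniformly stabilizable with every rate.
\end{itemize}

\paragraph{Boundary damping on arbitrary meshes.}
Let $\Omega$ be a bounded Lipschitz domain whose boundary is split into $\Gamma_0$, of positive measure, and $\Gamma_1$. Given $0\leq a\in L^\infty(\Gamma_1)$, consider
$$
z_{tt}=\triangle z,\qquad z=0\ \text{on }\Gamma_0,\qquad\partial_\nu z+az_t=0\ \text{on }\Gamma_1.
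$$
Here $X=\mathcal V\times L^2$ with $\mathcal V=\{f\in H^1\mid f|_{\Gamma_0}=0\}$, and $B=0$. Take the Galerkin method with any asymptotically dense family of finite-dimensional spaces $\mathcal V_h\subset\mathcal V$. Define the compact operator $\Theta:X\to\mathcal V$ by
$$
\int_\Omega\nabla\Theta(f,g)\cdot\nabla\bar v=\int_\Omega g\bar v+\int_{\Gamma_1}af\bar v\qquad\forall v\in\mathcal V,
$$
and set $\sigma_h=\|(1-\pi_h)\Theta\|$, which tends to $0$. Since $R(f,g)=(\Theta(f,g),-f)$, we find
$$
E_N(f,g)=\big(-\pi_h\Theta((1-\pi_h)f,0),\ \pi_h^0(1-\pi_h)f\big).
$$
The map $\Theta(\cdot,0)$ is selfadjoint on $\mathcal V$, and $\Theta(0,\cdot)$ is the adjoint of the embedding $\mathcal V\subset L^2$. Therefore $e_N\leq2\sigma_h$.

Consequently, whenever the energy of the continuous equation decays exponentially, so does that of the implicit Euler scheme, uniformly as $h,\tau\to0$ with $\sigma_h/\tau$ bounded. If $\Theta$ takes values in $H^2$, then $\sigma_h=O(h)$ for Lagrange elements on shape-regular meshes, quasi-uniform or not.

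\subsection{Further comments and open problems}
\paragraph{Norm convergence.} In practice $e_N\to0$ comes from compactness of the resolvent. Our results say nothing about schemes for which $E_N$ tends to $0$ only strongly.

\paragraph{Particular schemes.} Proposition \ref{prop_sharp} shows optimality among all schemes with a given stationary error. A specific scheme may tolerate smaller time steps.

\paragraph{Spillover.} The feedbacks $K_N$ stabilize the discrete models. We do not claim that they stabilize \eqref{sys} itself.

\paragraph{General semigroups.} We do not know whether Theorem \ref{thm_stab} holds when $B$ is unbounded and the semigroup is not quasi-contractive.

\section{Proofs}
We use the \emph{time-discrete system}, which is \eqref{sysN} with $(A,B)$ in place of $(A_N,B_N)$. We denote its solutions by $(y_k,Y_k)$, and we set $Z_{k,i}=AY_{k,i}+BV_{k,i}$. Let
$$
\Lambda=\tau^{-1+\frac1{2s}},\qquad\text{so that}\qquad\rho_N=e_N\Lambda^2.
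$$
This is the frequency beyond which the time scheme damps a mode within a time of order one. In Section \ref{sec_space} we show that the discrete and time-discrete systems are close \emph{in operator norm}. The continuous and time-discrete systems are not close in this sense, but in Section \ref{sec_time} we map trajectories of the former exactly to trajectories of the latter.

\subsection{Preliminaries}
Let $\one=(1,\dots,1)^\top$ and
$$
m(z)=(I-z\rk)^{-1},\qquad m_i(z)=(m(z)\one)_i,\qquad g_j(z)=(m(z)\rk)_{sj},\qquad r=m_s.
$$
These rational functions have real coefficients. Set $\varphi(\eta)=\min(|\eta|,1)^{2s}$. We use the following properties of the Radau IIA methods, justified in Appendix \ref{app}, in which $x_*\in(0,1/2)$ and $c_0,c_1>0$ depend only on $s$.
\begin{itemize}
\item[(R1)] The matrix $\rk$ is invertible, $b_j=a_{sj}>0$ and $\sum_jb_j=1$. In any Hilbert space, if $Y_i=y+\tau\sum_ja_{ij}Z_j$ for all $i$, then $\|Y_s\|^2\leq\|y\|^2+2\tau\sum_ib_i\Re\langle Z_i,Y_i\rangle$.
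\item[(R2)] The function $(1-z)m(z)$ is holomorphic and bounded on $\Re z\leq x_*$.
\item[(R3)] $|r(x+i\eta)|\leq\exp(c_1x-c_0\varphi(\eta))$ for $0\leq x\leq x_*$ and $\eta\in\mathbb R$.
\item[(R4)] For every $\theta\in(0,1)$, $\sup_\eta|r(x+i\eta)|\leq e^{x+\theta|x|}$ for all small real $x$.
\end{itemize}

We also use the inequality of von Neumann in the following form. Let $\mathbf A-\beta$ generate a contraction semigroup on a Hilbert space, and let $f_l(z)=\int_0^{+\infty}e^{tz}d\mu_l(t)$ be finitely many functions with $\int e^{\beta t}d|\mu_l|<+\infty$. Then
\begin{equation}\label{vN}
\sum_l\|f_l(\mathbf A)x\|^2\leq\Big(\sup_{\Re z=\beta}\sum_l|f_l(z)|^2\Big)\|x\|^2.
\end{equation}
This follows from the spectral theorem applied to a unitary dilation \cite{SNF}. It applies to $A$, $A_N$ and their adjoints, and to all rational functions bounded on $\Re z\leq\beta$.

From now on $\tau$ is small. The letter $c$ denotes constants independent of $\tau$, of $N$ and of the data, which may depend on an upper bound for $n\tau$. By \eqref{vN} and (R3), $\|r(\tau\mathbf A)^k\|\leq c$ for $k\leq n$.

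\subsection{From the time-discrete system to the discrete one}\label{sec_space}

\subsubsection{A smoothing estimate}
For $\mathbf A$ as in \eqref{vN}, define
$$
D_n(\mathbf A,x)^2=\tau\sum_{k<n}\big\|(\mathbf A-\lambda)(1-\tau\mathbf A)^{-1}r(\tau\mathbf A)^kx\big\|^2.
$$

\begin{lemma}\label{lem_smooth}
We have $D_n(\mathbf A,x)\leq c\Lambda\|x\|$. If $\beta=0$ and $n=\lceil T'/\tau\rceil$ with $T'>0$ fixed, then for every $\theta>0$ there is $c_\theta>0$ such that, for $\tau$ small enough,
\begin{equation}\label{diss}
D_n(\mathbf A,x)^2\leq\Lambda^2\Big(\theta\|x\|^2+c_\theta\big(\|x\|^2-\|r(\tau\mathbf A)^nx\|^2\big)\Big).
\end{equation}
Both estimates are uniform in $\mathbf A$.
\end{lemma}

\begin{proof}
Let $z=\beta+i\eta/\tau$ and $\xi=\varphi(\eta)/\tau$. Since $\tau^{-2}\min(\eta^2,1)=\Lambda^2\xi^{1/s}$, we have
$$
\Big|\frac{z-\lambda}{1-\tau z}\Big|^2\leq c(1+\Lambda^2\xi^{1/s}).
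$$
By (R3), $|r(\tau z)|\leq e^{c_1\beta\tau-c_0\tau\xi}$. As $\tau\xi\leq1$, this gives $\tau\sum_{k<n}|r(\tau z)|^{2k}\leq c\min(1,1/\xi)$. Hence
$$
d(z):=\tau\sum_{k<n}\Big|\frac{z-\lambda}{1-\tau z}\,r(\tau z)^k\Big|^2\leq c+c\Lambda^2\min(\xi^{1/s},1),
$$
and the first claim follows from \eqref{vN}.

If $\beta=0$, then $1-|r(\tau z)|^{2n}\geq1-e^{-2c_0T'\xi}$. Choose $c_\theta$ such that $c\min(\xi^{1/s},1)\leq\theta/2+c_\theta(1-e^{-2c_0T'\xi})$ for all $\xi\geq0$. For $\tau$ small we get
$$
d(z)+c_\theta\Lambda^2|r(\tau z)^n|^2\leq\Lambda^2(\theta+c_\theta).
$$
The left-hand side is a sum of squared moduli, so \eqref{vN} yields \eqref{diss}.
\end{proof}

\begin{lemma}\label{lem_source}
Let $G_k,H_k\in X_N^s$, and let $(w_k,W_k)$ solve
$$
W_k=\one w_k+\tau\rk\big(A_NW_k+H_k+(A_N-\lambda)G_k\big),\qquad w_{k+1}=W_{k,s}.
$$
Then
$$
\max_{k\leq n}\|w_k\|+\|W\|_{(n)}\leq c\big(\|w_0\|+\|H\|_{(n)}+\Lambda\|G\|_{(n)}\big).
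$$
If $w_0=0$ and $H=0$, then
\begin{equation}\label{pair}
|\langle w_n,\psi\rangle|\leq c\|G\|_{(n)}D_n(A_N^*,\psi)\qquad\forall\psi\in X_N.
\end{equation}
\end{lemma}

\begin{proof}
Solving for $W_k$ and iterating, we find
\begin{equation}\label{duhamel}
w_n=r(\tau A_N)^nw_0+\tau\sum_{k<n}\sum_jr(\tau A_N)^{n-1-k}g_j(\tau A_N)\big(H_{k,j}+(A_N-\lambda)G_{k,j}\big).
\end{equation}
By (R2) and \eqref{vN}, the operators $(1-\tau A_N)g_j(\tau A_N)$ are uniformly bounded. Thus \eqref{pair} follows from the Cauchy--Schwarz inequality. With Lemma \ref{lem_smooth} we obtain the bound on $w_k$. Finally, (R2) gives $|W_k|\leq c(\|w_k\|+\tau|H_k|+|G_k|)$.
\end{proof}

\subsubsection{Smoothing in the presence of controls}
The time-discrete system is uniquely solvable, with $Y_k=m(\tau A)(\one y_k+\tau\rk BV_k)$. Since $m$ vanishes at infinity, $m(\tau A)$ maps $X_{-1}^s$ into $X^s$. Hence $Y_k$ and $Z_k=(\tau\rk)^{-1}(Y_k-\one y_k)$ belong to $X^s$.

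\begin{lemma}\label{lem_control}
The solutions of the time-discrete system satisfy
$$
\max_{k\leq n}\|y_k\|+\|Y\|_{(n)}+\Lambda^{-1}\|Z\|_{(n)}\leq c\big(\|y_0\|+\|V\|_{(n)}\big).
$$
\end{lemma}

\begin{proof}
If $V=0$, then $Y_{k,i}=m_i(\tau A)r(\tau A)^ky_0$ and $\|Z-\lambda Y\|_{(n)}\leq cD_n(A,y_0)$, so Lemma \ref{lem_smooth} applies. We may therefore assume that $y_0=0$, and also that $V_k=0$ for $k\geq n$. Set $\gamma=\beta+1$.

\emph{Step 1: bound on $y_k$.} By admissibility,
$$
\|\psi\|_*^2=\|\psi\|^2+\int_0^{+\infty}e^{-2\gamma t}\|B^*S(t)^*\psi\|^2dt
$$
defines an equivalent Hilbert norm on $X$. Differentiating $\|S(t)^*\psi\|_*^2$ at $t=0$ gives
$$
2\Re\langle A^*\psi,\psi\rangle_*\leq2\gamma\|\psi\|_*^2-\|B^*\psi\|^2\qquad\forall\psi\in D(A^*).
$$
Apply (R1), in this norm, to the stages $\Psi_{k,i}=m_i(\tau A^*)r(\tau A^*)^k\psi$ of the equation $\dot\psi=A^*\psi$, and sum over $k$. Since $\|\Psi_{k,i}\|\leq c\|\psi\|$, we get $\|B^*\Psi\|_{(n)}\leq c\|\psi\|$.

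From $m_1-z\sum_la_{1l}m_l=1$ we deduce $g_j=\sum_lh_{jl}m_l$, where the functions $h_{jl}=(\delta_{1l}-za_{1l})g_j$ are bounded on $\Re z\leq x_*$. Applying the last estimate to the vectors $h_{jl}(\tau A^*)\psi$ yields
$$
\tau\sum_{k<n}\sum_j\|B^*g_j(\tau A^*)r(\tau A^*)^k\psi\|^2\leq c\|\psi\|^2.
$$
By the analogue of \eqref{duhamel} and duality, $\max_{k\leq n}\|y_k\|\leq c\|V\|_{(n)}$.

\emph{Step 2: bounds on $Y$ and $Z$.} As in Runge--Kutta convolution quadrature \cite{LO}, we use the generating functions $\hat Y(\zeta)=\sum_kY_k\zeta^k$, $\hat Z$ and $\hat V$. For small $\zeta$ they satisfy
$$
A\hat Y+B\hat V=\hat Z=\tau^{-1}\Delta(\zeta)\hat Y,\qquad\Delta(\zeta)=\rk^{-1}\big(I-\zeta\,\one\,(0,\dots,0,1)\big).
$$
By Lemma \ref{lem_symbol} in the appendix, for $|\zeta|<1$ the eigenvalues of $\Delta(\zeta)$ are enclosed by one of two fixed contours of the open right half-plane, on which the resolvent of $\Delta(\zeta)$ is uniformly bounded. There is at most one exception: a simple eigenvalue $w$, with uniformly bounded spectral projection, such that $\Re w>0$, $|w|\leq x_*$ and $r(w)=1/\zeta$.

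Let $|\zeta|\leq e^{-c_1\gamma\tau}$. For the exceptional eigenvalue, set $z=w/\tau$ and $\xi=\varphi(\Im w)/\tau$. By (R3), $\Re z\geq\gamma+c_0\xi/c_1$. Since $(\Im z)^2=\Lambda^2\xi^{1/s}$ and $\Re z\leq1/\tau\leq\Lambda^2$, we obtain
\begin{equation}\label{parabola}
\Re z\geq\gamma,\qquad|z|^2\leq c\Lambda^2\,\Re z.
\end{equation}
These inequalities also hold when $\tau z$ lies on one of the two contours.

Admissibility gives $\|(z-A)^{-1}B\|\leq c(\Re z)^{-1/2}$ for $\Re z\geq\gamma$ (see \cite[Section 4.4]{TW}). Under \eqref{parabola} we thus have $\|(z-A)^{-1}B\|\leq c$ and $\|z(z-A)^{-1}B\|\leq c\Lambda$. By the holomorphic functional calculus of the matrix $\Delta(\zeta)$, the function $\hat Y=(\Delta(\zeta)/\tau-A)^{-1}B\hat V$ is holomorphic near the closed disc $|\zeta|\leq e^{-c_1\gamma\tau}$, and there $|\hat Y|\leq c|\hat V|$ and $|\hat Z|\leq c\Lambda|\hat V|$. The Parseval identity on the boundary of this disc completes the proof.
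\end{proof}

\subsubsection{Comparison in operator norm}

\begin{lemma}\label{lem_compare}
Consider the discrete and the time-discrete systems with the same control $V$, and with $y^N_0=\Pi_Ny_0$. Then $w_k=y^N_k-\Pi_Ny_k$ and $W_k=Y^N_k-\Pi_NY_k$ solve the system of Lemma \ref{lem_source} with $w_0=0$, $H=0$ and
\begin{equation}\label{defG}
G=E_N(Z-\lambda Y)-F_NV.
\end{equation}
Moreover,
\begin{equation}\label{compare}
\max_{k\leq n}\|w_k\|+\|W\|_{(n)}+\Lambda\|G\|_{(n)}\leq c\big(\rho_N+\sqrt{\rho_N}\big)\big(\|y_0\|+\|V\|_{(n)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the two systems produces the source term $A_N\Pi_NY+B_NV-\Pi_NZ$. The relation $Z=AY+BV$ means that $Y=RBV-R(Z-\lambda Y)$. Hence
$$
R_N(A_N\Pi_NY+B_NV-\Pi_NZ)=-\Pi_NY+R_NB_NV-R_N\Pi_N(Z-\lambda Y)=-G,
$$
so that the source term is $(A_N-\lambda)G$. By Lemma \ref{lem_control},
$$
\Lambda\|G\|_{(n)}\leq c\big(\Lambda^2\|E_N\|+\Lambda\|F_N\|\big)\big(\|y_0\|+\|V\|_{(n)}\big).
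$$
We conclude with Lemma \ref{lem_source}.
\end{proof}

In particular, when $\rho_N$ is bounded, the discrete systems are uniformly well posed:
\begin{equation}\label{wp}
\max_{k\leq n}\|y^N_k\|+\|Y^N\|_{(n)}\leq c\big(\|y^N_0\|+\|V\|_{(n)}\big).
\end{equation}

\subsection{From the continuous system to the time-discrete one}\label{sec_time}
For $n\geq1$, define the kernel $\kappa_n$ by $r(\tau z)^n=\int_0^{+\infty}\kappa_n(t)e^{tz}dt$. Such kernels are classical for semigroups \cite{BT}, and related ones serve in \cite{EZ2} to transfer the observability of conservative systems. To handle controls, we apply the time scheme to the left shift acting on whole trajectories.

\begin{lemma}\label{lem_transfer}
Let $y$ solve \eqref{sys} with $y(0)=y_0\in X$ and $u\in L^2(0,+\infty;U)$. There is a control $V$ with $\|V\|_{(\infty)}\leq\|u\|_{L^2}$ for which the time-discrete solution starting from $y_0$ satisfies
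$$
y_n=\int_0^{+\infty}\kappa_n(t)y(t)\,dt\qquad\forall n\geq1.
$$
If moreover $(y,u)\in H^1(0,+\infty;X\times U)$, then $\|Y\|_{(\infty)}\leq\|y\|_{L^2}$, $\|Z\|_{(\infty)}\leq\|\dot y\|_{L^2}$, and
$$
V_k=\one v_k+\tau\rk V'_k,\qquad v_0=u(0),\qquad v_{k+1}=V_{k,s},\qquad\text{with}\quad\|V'\|_{(\infty)}\leq\|\dot u\|_{L^2}.
$$
\end{lemma}

\begin{proof}
Let $\partial=d/dt$ be the generator of the left shift on
$$
L^2\big((0,+\infty),e^{-2(\beta+1)t}dt;X\big)\times L^2(0,+\infty;U).
$$
The pairs that solve \eqref{sys} in the sense of $X_{-1}$-valued distributions form a closed shift-invariant subspace $\mathcal T$, which contains $f_0=(y,u)$. Set $f_k=r(\tau\partial)^kf_0$ and $\Phi_{k,i}=m_i(\tau\partial)f_k$. These are integrals of shifts of $f_0$, so they belong to $\mathcal T$. Moreover $\Phi_{k,i}\in D(\partial)$ and
$$
\Phi_{k,i}=f_k+\tau\sum_ja_{ij}\,\partial\Phi_{k,j},\qquad f_{k+1}=\Phi_{k,s}.
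$$
Write $\Phi=(\Phi^y,\Phi^u)$, and similarly for $f$. Since $\partial\Phi^y=A\Phi^y+B\Phi^u$, the first component of this relation is an identity between continuous $X_{-1}$-valued functions. Evaluating it at $t=0$ shows that
$$
y_k=f_k^y(0),\qquad Y_k=\Phi_k^y(0),\qquad V_k=\Phi_k^u(0)
$$
solve the time-discrete system. The formula for $y_n$ is the definition of $r(\tau\partial)^n$.

For $\phi\in H^1(0,+\infty)$ we have $2\Re\langle\dot\phi,\phi\rangle_{L^2}=-\|\phi(0)\|^2$. Thus (R1) gives
$$
\|f^u_{k+1}\|_{L^2}^2\leq\|f^u_k\|_{L^2}^2-\tau|V_k|^2,
$$
and summing over $k$ proves the bound on $V$. If $(y,u)\in H^1$, set $v_k=f_k^u(0)$ and $V'_k=(\partial\Phi^u_k)(0)$. As $\partial$ commutes with the scheme, the same argument applied to $y$, $\dot y$ and $\dot u$ gives the other three bounds.
\end{proof}

\begin{lemma}\label{lem_alpha}
Suppose that \eqref{obs} holds, and let $T'>T$ and $n=\lceil T'/\tau\rceil$. There is $\epsilon(\tau)\to0$ such that, for every $y_0\in X$, some control of the time-discrete system satisfies
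$$
\|V\|_{(n)}\leq C\|y_0\|,\qquad\|y_n\|\leq\big(\alpha e^{\beta(T'-T)}+\epsilon(\tau)\big)\|y_0\|.
$$
\end{lemma}

\begin{proof}
By \eqref{dual}, there is $u$ supported in $[0,T]$ with $\|u\|_{L^2}\leq C\|y_0\|$ and $\|y(T)\|\leq\alpha\|y_0\|$. Take $V$ from Lemma \ref{lem_transfer}. Since $y(t)=S(t-T)y(T)$ for $t\geq T$,
$$
y_n=\int_0^T\kappa_n(t)y(t)\,dt+g(A)y(T),\qquad g(z)=\int_T^{+\infty}\kappa_n(t)e^{(t-T)z}dt.
$$
Choose $\theta\in(0,1)$ with $(1-\theta)T'>T$, and then, by (R4), a fixed $x>0$ with $\sup_\eta|r(-x+i\eta)|\leq e^{-(1-\theta)x}$. As $r$ is square integrable on $\Re z=-x$, Fourier inversion gives, for $0\leq t\leq T$,
$$
|\kappa_n(t)|\leq\frac{e^{xt/\tau}}{2\pi\tau}\int_{\mathbb R}|r(-x+i\eta)|^nd\eta\leq\frac c\tau\exp\Big(-\frac x\tau\big((1-\theta)T'-T\big)\Big).
$$
So $\kappa_n\to0$ uniformly on $[0,T]$, and by admissibility the first term of $y_n$ is $o(1)\|y_0\|$. On $\Re z=\beta$, using (R4) again,
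$$
|g(z)|=e^{-\beta T}\Big|r(\tau z)^n-\int_0^T\kappa_n(t)e^{tz}dt\Big|\leq e^{\beta(T'-T)}+o(1).
$$
By \eqref{vN}, the same bound holds for $\|g(A)\|$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm_obs}, \ref{thm_stab} and \ref{thm_ric}}

\subsubsection{Proof of Theorem \ref{thm_obs}}
Given $y_0\in X_N$, apply the control of Lemma \ref{lem_alpha} to \eqref{sysN}. By \eqref{compare},
$$
\|y^N_n\|\leq\big(\alpha e^{\beta(T'-T)}+\epsilon(\tau)+c(\rho_N+\sqrt{\rho_N})\big)\|y_0\|.
$$
The theorem follows from \eqref{dual}.\qed

\subsubsection{Feedbacks and weak limits}
In the rest of this subsection, $\tau_N\to0$ and $\rho_N$ is bounded. In particular $e_N\to0$.

\begin{lemma}\label{lem_feedback}
Let $T'>0$, $n=\lceil T'/\tau\rceil$, $\omega<0$ and $0<\alpha'<e^{\omega T'}$. Assume that $\|S_{N,n}^*\psi\|\leq C'\|L_{N,n}^*\psi\|_{(n)}+\alpha'\|\psi\|$ on $X_N$ for all large $N$. Then \eqref{sysN} is uniformly stabilizable with rate $\omega$.
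\end{lemma}

\begin{proof}
As in \cite{TWX}, we concatenate the controls given by \eqref{dual} on successive blocks of $n$ steps. By \eqref{wp}, this produces, for large $N$, a trajectory with
\begin{equation}\label{cost}
\tau\sum_{k\geq0}e^{-2\omega k\tau}\big(\|y^N_k\|^2+|V_k|^2\big)\leq c\|y^N_0\|^2.
\end{equation}
In the variables $e^{-\omega k\tau}(y^N_k,V_k)$, minimizing the left-hand side is a time-invariant linear quadratic problem with a finite-dimensional state. Its solution is a feedback $V_k=K_Ny^N_k$, which satisfies \eqref{cost} too.

Let $l=\lceil1/\tau\rceil$. For $k\leq l$, the required bound on $y^N_k$ follows from \eqref{wp}. For $k>l$ and $k-l\leq j<k$, \eqref{wp} gives $\|y^N_k\|^2\leq c\|y^N_j\|^2+c\tau\sum_{k-l\leq i<k}|V_i|^2$. Averaging over $j$ and using \eqref{cost}, we get $\|y^N_k\|\leq ce^{\omega k\tau}\|y^N_0\|$.
\end{proof}

\begin{lemma}\label{lem_limit}
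Consider solutions of \eqref{sysN} with $y^N_0\rightharpoonup y_0$, such that $\|Y^N\|_{(n)}+\|V\|_{(n)}$ is bounded whenever $n\tau$ is. Every weak limit point $(y,u)$ of $(\overline{Y^N},\overline V)$ in $L^2_{\mathrm{loc}}$ solves \eqref{sys} with $y(0)=y_0$.
\end{lemma}

\begin{proof}
We have $R_N=\Pi_NR+E_N$ on $X_N$ and $R_NB_N=\Pi_NRB+F_N$. Hence
$$
R_N(A_NY^N+B_NV)=\lambda R_NY^N-Y^N+R_NB_NV
$$
is bounded on finite horizons. Applying $R_N$ to \eqref{sysN} and summing, we obtain
$$
R_N\overline{Y^N}(t)=R_Ny^N_0+\int_0^t\big(\lambda R_N\overline{Y^N}-\overline{Y^N}+R_NB_N\overline V\big)+O(\tau)\qquad\text{in }L^2_{\mathrm{loc}}.
$$
The weak limit is $Ry(t)=Ry_0+\int_0^tR(Ay+Bu)$. This is \eqref{sys} in $X_{-1}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm_stab}}
(i) Suppose that \eqref{sysN} is uniformly stabilizable with rate $\omega$, and let $y_0\in X$. Apply \eqref{wp} on successive time intervals of bounded length, and then Lemma \ref{lem_limit}, to the closed-loop solutions starting from $\Pi_Ny_0$. We obtain a trajectory of \eqref{sys} starting from $y_0$ such that
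$$
\int_t^{t+1}\big(\|y\|^2+\|u\|^2\big)\leq ce^{2\omega t}\|y_0\|^2\qquad\forall t\geq0.
$$
By admissibility, $\|y(T)\|\leq ce^{\omega T}\|y_0\|$ for $T\geq1$, with $c$ independent of $T$. Also $\|u\|_{L^2}\leq c\|y_0\|$. Letting $T\to+\infty$ in the definition of $\omega^*$ gives $\omega^*\leq\omega$.

(ii) Choose $(T,C,\alpha)$ satisfying \eqref{obs} with $\alpha<e^{\omega T}$. Then choose $T'>T$ and $\alpha'$ with $\alpha e^{\beta(T'-T)}<\alpha'<e^{\omega T'}$. If $\rho_*$ is small enough, Theorem \ref{thm_obs} provides the hypothesis of Lemma \ref{lem_feedback}.

(iii) One implication is (i). Conversely, suppose that \eqref{obs} holds with $\alpha<1$. Fix $\alpha_1\in(\alpha,1)$ and $T'>T$, and set $n=\lceil T'/\tau\rceil$ and $\sigma=(1-\alpha_1)/4$.

Let $\psi\in X_N$ be a unit vector, and let $a=\|S_{N,n}^*\psi\|\leq1$. We may assume that $a>0$. Take $y_0=S_{N,n}^*\psi/a$ and the control $V$ of Lemma \ref{lem_alpha}. With the notation of Lemma \ref{lem_compare},
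$$
a=\langle S_{N,n}y_0,\psi\rangle=\langle\Pi_Ny_n-L_{N,n}V+w_n,\psi\rangle,
$$
and $\Lambda\|G\|_{(n)}\leq c$. Using \eqref{pair} and \eqref{diss}, we get, for large $N$,
$$
a\leq\alpha_1+C\|L_{N,n}^*\psi\|_{(n)}+c\big(\theta+c_\theta(1-a^2)\big)^{1/2},
$$
where $c$ does not depend on $\theta$. Choose $\theta$, and then $\alpha'\in(1-\sigma,1)$, so that the last term is at most $\sigma$ when $a\geq\alpha'$. In that case $C\|L_{N,n}^*\psi\|_{(n)}\geq2\sigma$. Therefore, in all cases,
$$
a\leq\frac C{2\sigma}\|L_{N,n}^*\psi\|_{(n)}+\alpha',
$$
and Lemma \ref{lem_feedback} applies with $\omega<0$ close to $0$.\qed

\subsubsection{Proof of Theorem \ref{thm_ric}}
By uniform stabilizability and \eqref{wp}, $\|P_N\|\leq M'$ for large $N$. The trajectories constructed in the proof of (i) show that $P$ is bounded. Since $\|\overline V\|_{L^2}\leq\|V\|_{(\infty)}$, and likewise for $Y^N$, Lemma \ref{lem_limit} gives
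\begin{equation}\label{liminf}
X_N\ni x_N\rightharpoonup x\quad\Longrightarrow\quad\liminf\langle P_Nx_N,x_N\rangle\geq\langle Px,x\rangle.
\end{equation}

\emph{Upper bound.} Let $(y,u)\in H^1(0,+\infty;X\times U)$ be a trajectory, and apply the control of Lemma \ref{lem_transfer} to \eqref{sysN}, starting from $\Pi_Ny(0)$. By \eqref{defG}, the pair $(w_k-F_Nv_k,\ W_k-F_NV_k)$ solves the system of Lemma \ref{lem_source} with initial value $-F_Nu(0)$ and with
$$
H=F_N(\lambda V-V'),\qquad G=E_N(Z-\lambda Y).
$$
Now $Y$, $Z$, $V$ and $V'$ are bounded uniformly in $\tau$, and so is $v_k$ on finite horizons. Since $\|F_N\|\to0$ and $\Lambda\|E_N\|\to0$, it follows that $\max_{k\leq n}\|w_k\|+\|W\|_{(n)}\to0$ whenever $n\tau$ is bounded.

Fix $T>0$. Since $\tau b_s\sum_{k\geq1}\|y_k\|^2\leq\|y\|_{L^2}^2$, there is $n\leq\lceil T/\tau\rceil$ with $\|y_n\|^2\leq\|y\|_{L^2}^2/(b_sT)$. Switch to the discrete optimal control at step $n$. Letting $N\to+\infty$ and then $T\to+\infty$, we obtain
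$$
\limsup\langle P_N\Pi_Ny(0),\Pi_Ny(0)\rangle\leq\|y\|_{L^2}^2+\|u\|_{L^2}^2.
$$
Apply this to $\delta^{-1}\int_0^\delta(y^*,u^*)(t+\cdot)\,dt$, where $(y^*,u^*)$ is the optimal pair starting from $y_0$. This is an $H^1$ trajectory of cost at most $\langle Py_0,y_0\rangle$, and its initial value tends to $y_0$ as $\delta\to0$. With $\|P_N\|\leq M'$ and \eqref{liminf}, we conclude that
\begin{equation}\label{values}
\langle P_N\Pi_Ny_0,\Pi_Ny_0\rangle\to\langle Py_0,y_0\rangle.
\end{equation}

\emph{Strong convergence.} By polarization, $x_N=P_N\Pi_Ny_0-\Pi_NPy_0\rightharpoonup0$. Apply \eqref{liminf} to $\Pi_Ny_0-tx_N$ with $t>0$, and use \eqref{values}. This gives $\limsup\Re\langle P_N\Pi_Ny_0,x_N\rangle\leq ct$. Since $t$ is arbitrary and $\langle Py_0,x_N\rangle\to0$, we get $\|x_N\|\to0$.

Finally, by Lemma \ref{lem_limit} and \eqref{values}, every weak limit point of the discrete optimal pairs is optimal, and thus equals $(y^*,u^*)$ by strict convexity. By \eqref{values} their $L^2$ norms converge, so the convergence is strong.\qed

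\subsection{Proof of Theorem \ref{thm_semi}}
Set $J=(1-\varepsilon A)^{-1}$, $A^\varepsilon=AJ=(J-1)/\varepsilon$ and $S^\varepsilon(t)=e^{tA^\varepsilon}$. Define $J_N$, $A_N^\varepsilon$ and $S_N^\varepsilon$ in the same way. Then \eqref{visc} reads $\dot y=A_N^\varepsilon y+J_N\Pi_NBu$. With the Poisson weights $p_k=e^{-t/\varepsilon}(t/\varepsilon)^k/k!$, we have
$$
S^\varepsilon(t)=\sum_kp_kJ^k,\qquad A^\varepsilon S^\varepsilon(t)=\frac1t\sum_kp_k\Big(k-\frac t\varepsilon\Big)J^k,\qquad\|J^k\|\leq M_0(1-\varepsilon\beta)^{-k}.
$$
As in Chernoff's lemma \cite{Chernoff}, the Cauchy--Schwarz inequality gives, on every bounded time interval,
$$
\|S^\varepsilon(t)\|\leq c,\qquad\|(A-\lambda)JS^\varepsilon(t)\|\leq\frac c{\sqrt{\varepsilon t}}.
$$
The same bounds hold for $A_N$. Moreover,
$$
A_N^\varepsilon\Pi_N-\Pi_NA^\varepsilon=\frac{J_N\Pi_N-\Pi_NJ}\varepsilon=(A_N-\lambda)J_N\,E_N\,(A-\lambda)J.
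$$
Hence $\|J_N\Pi_N-\Pi_NJ\|\leq c\|E_N\|/\varepsilon$ and, by the Duhamel formula,
\begin{equation}\label{semicompare}
\|S_N^\varepsilon(t)\Pi_N-\Pi_NS^\varepsilon(t)\|\leq\frac{c\|E_N\|}\varepsilon\int_0^t\frac{dt'}{\sqrt{t'(t-t')}}=\frac{\pi c\|E_N\|}\varepsilon.
\end{equation}

By \cite[Theorem 3]{TWX}, there are $K\in L(X,U)$ and $\omega'<\omega$ such that the semigroup generated by $A+BK$ is bounded by $M_Ke^{\omega't}$. With $J_K=(1-\varepsilon(A+BK))^{-1}$, the resolvent identity gives $A^\varepsilon+JBKJ_K=(J_K-1)/\varepsilon$. The solutions of $\dot y=A^\varepsilon y+JBu$ with $u=KJ_Ky$ therefore satisfy
$$
\|y(t)\|\leq M_K\exp\Big(\frac{\omega't}{1-\varepsilon\omega'}\Big)\|y_0\|.
$$
Fix $T$ such that $\|y(T)\|\leq\frac14e^{\omega T}\|y_0\|$ for all small $\varepsilon$. For $y_0\in X_N$, apply the same function $u$ to \eqref{visc}. By \eqref{semicompare} and the bound on $J_N\Pi_N-\Pi_NJ$, the final state has norm at most $\frac12e^{\omega T}\|y_0\|$ if $\rho_*$ is small, and $\|u\|_{L^2(0,T;U)}\leq c\|y_0\|$.

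By concatenation, the minimum of $\int_0^{+\infty}e^{-2\omega t}(\|y\|^2+\|u\|^2)dt$ along \eqref{visc} is a quadratic form $\langle Q_Ny_0,y_0\rangle$ with $\|Q_N\|\leq c$. It is attained by the feedback $K_N=-(J_N\Pi_NB)^*Q_N$, which is uniformly bounded. The pointwise decay follows by averaging over time intervals of length one, as in Lemma \ref{lem_feedback}.\qed

\subsection{Proof of Proposition \ref{prop_sharp}}
Let $X=\bigoplus_{j\geq1}\C^2$ and $U=\bigoplus_{j\geq1}\C$. Let $A$ and $B$ be block diagonal, with blocks
$$
\begin{pmatrix}ij&0\\0&i(j+1)\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1\\1\end{pmatrix}.
$$
Then $\int_0^{2\pi}\|B^*S(t)^*\psi\|^2dt=2\pi\|\psi\|^2$, so the pair is exactly controllable.

Let $X_N$ be the sum of the first $N$ blocks and $B_N=\Pi_NB$. Let $A_N$ be the restriction of $A$ to $X_N$, with its last block replaced by $iN$ times the identity. For $\lambda=0$ we have $e_N\asymp\|E_N\|\asymp N^{-2}$. The same holds for $A+\gamma$ and $A_N+\gamma$, with $\gamma\geq0$ and $\lambda=\gamma$.

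The vector $\psi=(1,-1)$ of the last block satisfies $A_N^*\psi=-iN\psi$ and $B_N^*\psi=0$. Whatever the control, the solutions of the discrete system for $(A_N+\gamma,B_N)$ thus satisfy
$$
\langle y^N_k,\psi\rangle=r(\tau\gamma+i\tau N)^k\langle y^N_0,\psi\rangle.
$$
Along a subsequence on which $\rho_N\geq\rho>0$, we have $(\tau N)^{2s}\leq c\tau\rho^{-s}$, which tends to $0$. By \eqref{pade} below and $r'(0)=r(0)=1$, we have $\ln|r(x+i\eta)|\geq x/2-c\eta^{2s}$ for small $x\geq0$ and small $\eta$. Every uniform rate $\omega$ must therefore satisfy
$$
\omega\geq\gamma/2-c\rho^{-s},
$$
with $c$ independent of $\gamma$ and $\rho$. This proves (a) and (b).

For \eqref{visc}, the component along $\psi$ evolves with the exponent $iN/(1-i\varepsilon N)$, whose real part is at least $-\varepsilon N^2\geq-c\varepsilon/\|E_N\|$. For the last assertion, let $A_N$ be the exact restriction of $A$, and set the last block of $B_N$ to zero. Then $E_N=0$ and $\|F_N\|^2\asymp N^{-2}$, and the same argument applies with $\psi=(1,0)$.\qed

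\appendix
\section{Appendix: properties of the Radau IIA methods}\label{app}
We take the following facts from \cite[Sections IV.3--IV.5 and IV.12]{HW}. The matrix $\rk$ is invertible, the weights $b_j=a_{sj}$ are positive with sum $1$, and the matrix $\mu_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j$ is positive semidefinite. The stability function $r=p/q$ is the $(s-1,s)$ Pad\'e approximant of the exponential. Its denominator $q(z)=\det(I-z\rk)$ has all its zeros in $\Re z>0$, and
\begin{equation}\label{pade}
|q(i\eta)|^2-|p(i\eta)|^2=d_s\,\eta^{2s}\quad\forall\eta\in\mathbb R,\qquad\text{with }d_s>0.
\end{equation}

Property (R1) follows from the identity
$$
\|Y_s\|^2=\|y\|^2+2\tau\sum_ib_i\Re\langle Z_i,Y_i\rangle-\tau^2\sum_{i,j}\mu_{ij}\langle Z_i,Z_j\rangle.
$$
Property (R2) follows from the invertibility of $\rk$ and the location of the zeros of $q$. By \eqref{pade}, $|r(i\eta)|\leq e^{-c_0\varphi(\eta)}$ for some $c_0>0$. As $r'$ is bounded on $\Re z\leq x_*$,
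\begin{equation}\label{rlip}
|r(x+i\eta)|\leq e^{-c_0\varphi(\eta)}+c|x|\qquad\text{for }|x|\leq x_*,
\end{equation}
which gives (R3) because $\varphi\leq1$. For (R4), choose $\delta>0$ such that $\big|\partial_x\ln|r(x+i\eta)|-1\big|\leq\theta$ for $|x|,|\eta|\leq\delta$. This settles the case $|\eta|\leq\delta$. For $|\eta|>\delta$, the right-hand side of \eqref{rlip} is less than $e^{-2|x|}$ when $x$ is small.

\begin{lemma}\label{lem_symbol}
There exist a neighborhood $\mathcal N$ of $1$ and two contours in the open right half-plane such that the following holds for $|\zeta|<1$.
\begin{itemize}
\item If $\zeta\notin\mathcal N$, the spectrum of $\Delta(\zeta)$ is enclosed by the first contour.
\item If $\zeta\in\mathcal N$, it is enclosed by the second contour, except for one simple eigenvalue $w$. This eigenvalue has a uniformly bounded spectral projection and satisfies $\Re w>0$, $|w|\leq x_*$ and $r(w)=1/\zeta$.
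\end{itemize}
In both cases the resolvent of $\Delta(\zeta)$ is uniformly bounded on the contour.
\end{lemma}

\begin{proof}
The eigenvalues of $\Delta(\zeta)$ are the roots $w$ of
$$
\det\big(I-w\rk-\zeta\,\one\,(0,\dots,0,1)\big)=q(w)-\zeta p(w).
$$
By \eqref{pade} and the maximum principle, $|p|<|q|$ on the closed left half-plane minus the origin, and $p(0)=q(0)=1$. For $|\zeta|\leq1$ all roots thus have positive real part, except the root $w=0$ when $\zeta=1$. That root is simple because $r'(0)=1$. Continuity of eigenvalues and spectral projections gives the claim in a small open neighborhood $\mathcal N$ of $1$. Compactness gives it on the rest of the closed unit disc.
\end{proof}

\end{document}
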